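# The capital needed to run a prediction market: a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much capital a prediction market needs when traders are drawn independently from a fixed population and prices are posted by an arbitrary algorithm. We assume bounded, nondegenerate trades with smooth moments, and a strongly stable Walrasian equilibrium. Regret bounds guarantee that capital $B$ serves on the order of $B^2$ traders. We show that the optimum is $(1+o(1))B^3/(3\Lambda)$, where $\Lambda$ is a generalised principal eigenvalue determined by the contracts and the population. One market maker attains this without knowing the population. We also find the exact constant for a market that never closes. For traders without wealth effects, we extend the law to mechanisms with arbitrary fees by counting the costs borne by traders. Finally, in a binary market that never closes, the rescaled pricing errors of every optimal posted-price market maker follow Student's $t$ distribution with three degrees of freedom.

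## 1 Introduction and literature review

A growing body of work treats automated market makers as learning algorithms. In [5, 1] the worst-case loss of a market maker is related to the regret of an online learner. Frongillo, Della Penna and Reid [8] add a model of the traders, drawing them independently from a fixed population, and show that a natural class of markets then performs stochastic mirror descent. They suggest that general learning algorithms could replace traditional market makers. They also ask how liquidity should grow, proposing the rate $\sqrt t$, and what the long-run distribution of the price is.

Market makers with adaptive liquidity are constructed in [15, 2, 14], and the effect of liquidity on forecast error is analysed in [6]. In finance, Garman [9] studied the ruin of a dealer facing random orders. In [10], a dealer with known demand and an inventory limit has long-run quotes given by an eigenvector. We ask for the least capital that *any* algorithm needs in the posted-price model of [8]. Against arbitrary bounded orders this is a regret problem, and $T$ trades need capital of order $\sqrt T$. Traders who respond to prices change the answer.

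We prove four theorems under the regularity conditions of Section 2. First, capital $B$ can serve $(1+o(1))B^3/(3\Lambda)$ traders and no more (Theorem 1). Second, in a market that never closes, the smallest possible upper limit of the liability divided by $t^{1/3}$ is $(81\Lambda/4)^{1/3}$ (Theorem 2). Both impossibility results apply to algorithms that know the population, and both are matched by algorithms that do not. The corresponding liquidity scale is $t^{2/3}$.

Third, fees cannot remove this cost. For traders without wealth effects, the same laws hold with $\Lambda/2$ for the operator's liability plus the traders' lost surplus, over all mechanisms with bounded trades (Theorem 3). Fourth, in a binary market, attaining the constant of Theorem 2 forces the pricing errors to have a specific limiting distribution with cubic tails (Theorem 4). An algorithm with Gaussian errors cannot attain it.

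Several ingredients have precedents. The closest is the $\Omega(T^{1/3})$ lower bound of Qiao and Zheng [17] for distance from calibration, which also balances the position of a random walk against the cost of steering it. An inverse-square cost of confining a buffer appears in [4]. Our $\Lambda$ is an ergodic constant of the kind studied by Lasry and Lions [13]. Constants of the same two forms arise for branching random walks [7, 11], and the diffusion behind Theorem 4 is Knight's taboo process [12]. To our knowledge the four theorems are new.

## 2 Model

There is a finite outcome space $\Omega$ and a payoff function $\phi:\Omega\to\mathbb R^n$. After redundant contracts are removed, $\Pi=\mathrm{ConvHull}(\phi(\Omega))$ has nonempty interior. Prices lie in a compact convex set $P\subset\operatorname{int}\Pi$.

At time $t$ the market maker posts $\pi_t\in P$, using any possibly randomised function of the past. A trader with demand function $d_t$, drawn i.i.d. from the population, buys $r_t=d_t(\pi_t)$ and pays $\pi_t\cdot r_t$. The market maker's *liability* is

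$$L_t:=\max_{\omega\in\Omega}\sum_{s\le t}r_s\cdot(\phi(\omega)-\pi_s).$$

This is the collateral it needs at time $t$. It is also its regret as an online linear optimiser over $\Pi$. Its *lifetime* with capital $B$ is $\tau_B:=\inf\{t:L_t>B\}$.

Write $Z(\pi)=\mathbb E[d(\pi)]$ and $\Sigma(\pi)=\mathbb E[d(\pi)d(\pi)^\top]$. Throughout, the population is *regular*, meaning:

1. Demands are uniformly bounded on $P$, $Z$ is $C^2$, and $\Sigma(\cdot)$ is Lipschitz.
2. For some $\pi^*\in\operatorname{int}P$ and $c_0>0$, we have $(\pi^*-\pi)\cdot Z(\pi)\ge c_0|\pi-\pi^*|^2$ on $P$.
3. The matrix $\Sigma:=\Sigma(\pi^*)$ is positive definite.

Condition 2 makes $\pi^*$ the Walrasian equilibrium. It holds when $-Z$ is the gradient of a strongly convex function with an interior minimiser. For example, Kelly bettors with bounded wealth in a complete market are regular if their wealth-weighted mean belief is interior to $P$ and their beliefs do not lie in a hyperplane.

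Some condition of this kind is needed. Suppose no $p\in\Pi$ satisfies $(p-\pi)\cdot Z(\pi)\ge0$ throughout $P$. The minimax theorem then gives a random price with positive expected profit in every outcome.

Set

$$\delta_t=\pi_t-\pi^*,\qquad m_t=-\delta_t\cdot r_t,\qquad q_t=\sum_{s\le t}r_s,\qquad M_t=\sum_{s\le t}m_s,$$

and let $h(q)=\max_\omega q\cdot(\phi(\omega)-\pi^*)$. The liability splits into inventory risk and losses from mispricing:

$$L_t=h(q_t)+M_t.\tag{1}$$

The function $h$ is sublinear and comparable to the Euclidean norm. Thus $K:=\{h\le1\}$ is a polytope with $0$ in its interior.

Let $A=-DZ(\pi^*)$, whose symmetric part is positive definite. Let $G$ be the inverse of the symmetric part of $A^{-1}$, so that $G=A$ when $A$ is symmetric. Define

$$\mathcal HV:=\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac14\nabla V^\top G\nabla V,\qquad \Lambda:=\sup_{V\in C^\infty(\mathbb R^n)}\ \min_{K}\mathcal HV.\tag{2}$$

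As $\pi$ denotes a price, we write $\varpi=3.14159\ldots$ for the circle constant. The letters $c,C$ denote positive constants that may change from line to line.

**Proposition 1.** *We have $0<\Lambda<\infty$. If $\Sigma=\kappa G$, then $\Lambda=\kappa\lambda_1$, where $\lambda_1$ is the first Dirichlet eigenvalue of $-\operatorname{tr}(\Sigma\nabla^2)$ on $K$. In a binary market, with one contract paying $0$ or $1$, and with $A=a$ and $\Sigma=\sigma^2$,*

$$\Lambda=\varpi^2\sigma^4\big(\pi^*(1-\pi^*)\big)^2/a.\tag{3}$$

*Proof.* A small multiple of $|x|^2$ shows that $\Lambda>0$. Let $\psi\in C_c^\infty(\operatorname{int}K)$ have $\int\psi^2=1$. Integrating by parts and completing the square gives

$$\min_K\mathcal HV\le\int\psi^2\,\mathcal HV\le\int\nabla\psi^\top\Sigma G^{-1}\Sigma\nabla\psi.$$

Hence $\Lambda<\infty$, and $\Lambda\le\kappa\lambda_1$ when $\Sigma=\kappa G$. For the reverse inequality, let $\psi$ be the positive first eigenfunction on $(1+\epsilon)K$. Then $V=-2\kappa\log\psi$ is smooth near $K$ and has $\mathcal HV=\kappa\lambda_1/(1+\epsilon)^2$. In the binary case $K$ is an interval of length $1/(\pi^*(1-\pi^*))$, which gives (3). $\square$

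## 3 Inventory and mispricing

To keep its inventory small, a market maker must move its price away from equilibrium, and traders profit when it does. We show that confining the inventory to $WK$ costs asymptotically $\Lambda/W^2$ per trade.

Let $\mathbb E_t$ condition on everything before trader $t$ is drawn. Put $\mu_t=\mathbb E_tm_t$ and $u_t=\mathbb E_tr_t$. Regularity gives

$$\mu_t\ge c_0|\delta_t|^2,\qquad u_t=-A\delta_t+O(|\delta_t|^2),\qquad \mu_t=\delta_t^\top A\delta_t+O(|\delta_t|^3).$$

Since $(A\delta)^\top G^{-1}(A\delta)=\delta^\top A\delta$, it follows that $\mu_t\ge0$ and

$$\mathbb E_tm_t^2\le C\mu_t,\qquad u_t^\top G^{-1}u_t\le\mu_t+C\mu_t^{5/4},\qquad \|\mathbb E_tr_tr_t^\top-\Sigma\|\le C\sqrt{\mu_t}.\tag{4}$$

**Lemma 1.** *Let $(r_t,m_t)$ be bounded, adapted, and satisfy (4). Fix $0<\lambda<\Lambda$. For all large $W$, with probability at least $1-e^{-W^{1/5}}$, the following hold for all $0\le s\le t\le W^4$:*

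*(a) $M_t-M_s\ge(1-CW^{-1/2})\sum_{s<j\le t}\mu_j-W^{3/4}$.*

*(b) If $h(q_j)\le W$ for $s\le j\le t$, then $M_t-M_s\ge\lambda(t-s)/W^2-W^{3/4}$.*

*The threshold for $W$ does not depend on the market maker.*

*Proof.* Put $\eta=W^{-1/2}$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have

$$\mathbb E_je^{-\eta m_j}\le e^{-\eta(1-C\eta)\mu_j}.$$

By the maximal inequality for nonnegative supermartingales, (a) fails for a given $s$ with probability at most $e^{-W^{1/4}}$.

For (b), choose $V$ with $\min_K\mathcal HV>\lambda$, and let

$$\xi_j=m_j+V(q_j/W)-V(q_{j-1}/W).$$

Suppose $x=q_{j-1}/W\in K$. Then $\mathbb E_j\xi_j^2\le C\mu_j+CW^{-2}$. Taylor expansion at $x$ gives $\mathbb E_je^{-\eta\xi_j}\le1-\eta R_j$, where

$$R_j=(1-C\eta)\mu_j+\frac{\nabla V\cdot u_j}{W}+\frac{\operatorname{tr}(\mathbb E_j[r_jr_j^\top]\nabla^2V)}{2W^2}-CW^{-5/2}.$$

If $\mu_j\ge1/W$, then for large $W$,

$$R_j\ge\mu_j/2-C\sqrt{\mu_j}/W-CW^{-2}\ge\lambda/W^2.$$

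Otherwise (4) gives

$$R_j\ge(1-o(1))u_j^\top G^{-1}u_j+\frac{\nabla V\cdot u_j}{W}+\frac{\operatorname{tr}(\Sigma\nabla^2V)-o(1)}{2W^2}\ge\frac{\mathcal HV(x)-o(1)}{W^2}\ge\frac\lambda{W^2},$$

where the second inequality minimises over $u_j$.

Hence $\exp(-\eta\sum_{s<j\le t}(\xi_j-\lambda/W^2))$, stopped when $q$ leaves $WK$, is a supermartingale. Since $V$ is bounded on $K$, (b) fails for a given $s$ with probability at most $e^{-W^{1/4}/2}$. A union bound over $s$ completes the proof. $\square$

### 3.1 Learning the equilibrium

To match Lemma 1 we must first locate $\pi^*$ using little capital. Euclidean mirror descent with liquidity $t^{2/3}$, followed by averaging as in [16], does this.

**Lemma 2.** *Let $\pi_{t+1}$ be the projection of $\pi_t+t^{-2/3}r_t$ onto $P$. Except with probability smaller than any power of $1/N$,*

$$\max_{t\le N}(|q_t|+|M_t|)+\sum_{t\le N}|\delta_t|^2\le CN^{1/3}\log^2N,\qquad \Big|\frac1N\sum_{t\le N}\delta_t\Big|\le\frac{C\log N}{\sqrt N}.$$

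*Proof.* Let $\eta_t=t^{-2/3}$ and $Y_t=|\delta_t|^2/\eta_t$. Projection is nonexpansive, so

$$Y_{t+1}\le(1+1/t)(Y_t+2\delta_t\cdot r_t+C\eta_t).$$

Apply Hoeffding's lemma and condition 2, noting that $1/t=o(\eta_t)$. For a small fixed $\theta>0$ and all large $t$,

$$\mathbb E_te^{\theta Y_{t+1}}\le\exp\big(\theta(1-c_0\eta_t)Y_t+C\eta_t\big).$$

By Jensen's inequality, $a_t=\log\mathbb Ee^{\theta Y_t}$ satisfies $a_{t+1}\le(1-c_0\eta_t)a_t+C\eta_t$, so it is bounded. Thus, with the stated probability, $|\delta_t|\le t^{-1/3}\log N$ for all $t\le N+1$.

This bounds $\sum|\delta_t|^2$. It also bounds $M_t$, by Azuma's inequality stopped when the estimate on $\delta_t$ first fails. For $t\ge\log^4N$ the projection is inactive, so $r_t=t^{2/3}(\delta_{t+1}-\delta_t)$. Summation by parts gives $|q_t|\le CN^{1/3}\log N$. Finally,

$$A\sum_{t\le N}\delta_t=-q_N+\sum_{t\le N}(r_t-u_t)+O\Big(\sum_{t\le N}|\delta_t|^2\Big),$$

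which is $O(\sqrt N\log N)$ by Azuma's inequality. $\square$

### 3.2 Confining the inventory

An *$\epsilon$-certificate* consists of a smooth bounded domain $D\ni0$, a function $V\in C^\infty(D)$ and a number $\lambda$ such that:

- $\overline D\subset\{h<1+\epsilon\}$ and $\sup_D\mathcal HV<\lambda<(1+\epsilon)\Lambda$;
- near $\partial D$, $V$ equals a constant plus $1/\beta$, where $\beta$ is smooth up to the boundary, is positive inside, and vanishes on $\partial D$ with nonzero gradient.

Near the boundary $\mathcal HV\le C\beta^{-3}-c\beta^{-4}$, so $\mathcal HV\to-\infty$ there.

Every certificate has $\lambda\ge\Lambda/(1+\epsilon)^2$. Indeed, for any $U\in C^\infty(\mathbb R^n)$, the function $V-U$ has a minimum in $D$, and at that point $\mathcal HU\le\mathcal HV<\lambda$. Rescaling (2) gives the claim.

**Lemma 3.** *An $\epsilon$-certificate exists for every $\epsilon>0$.*

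*Proof.* Fix $\Lambda<\lambda_0<\lambda<(1+\epsilon)\Lambda$ and put $e=\epsilon/4$. Choose a positively homogeneous function $g$, smooth away from $0$, with $h\le g\le(1+e)h$. Let $D_1=\{g<1+2e\}$ and $D=\{g<1+3e\}$, so that $K\subset D_1$.

*An interior solution.* For $\alpha>0$ consider

$$\mathcal HV_\alpha=\alpha V_\alpha+\lambda_0\ \text{ in }D_1,\qquad V_\alpha=0\ \text{ on }\partial D_1.$$

We use the following theorem [3]. On a smooth bounded domain, a uniformly elliptic semilinear Dirichlet problem with smooth data and at most quadratic growth in the gradient has a solution between any ordered subsolution and supersolution. Here these are the constants $-\lambda_0/\alpha$ and $0$. The solution is smooth by elliptic regularity, and $0\le\mathcal HV_\alpha\le\lambda_0$.

Bernstein's argument bounds its gradient on $K$ independently of $\alpha$. In suitable linear coordinates the equation is

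$$\Delta V_\alpha=\nabla V_\alpha^\top Q\nabla V_\alpha+\alpha V_\alpha+\lambda_0$$

with $Q$ positive definite. For $z=|\nabla V_\alpha|^2$ we have $\Delta V_\alpha\ge cz$, and therefore

$$\Delta z=2|\nabla^2V_\alpha|^2+2Q\nabla V_\alpha\cdot\nabla z+2\alpha z\ge cz^2-C\sqrt z\,|\nabla z|.$$

Let $\chi\in C_c^\infty(D_1)$ take values in $[0,1]$ and equal $1$ on $K$. At a positive maximum of $\chi^4z$ we have $|\nabla z|\le Cz/\chi$ and $\Delta z\le Cz/\chi^2$. Hence $\chi^2z\le C$ there, and so $z\le C$ on $K$.

By (2), $\min_K(\alpha V_\alpha+\lambda_0)\le\Lambda$. Together with the gradient bound, this shows that $V_\alpha\to-\infty$ uniformly on $K$ as $\alpha\to0$.

*Attaching a barrier.* Let

$$U=\frac{\Gamma}{1+3e-g}-\frac\Gamma e-2.$$

For large $\Gamma$ we have $\mathcal HU\le0$ on $D\setminus\frac12K$, since $|\nabla g|$ is bounded below. On $\partial D_1$ we have $U=V_\alpha-2$. Choose $\alpha$ so small that $V_\alpha<U-2$ on $K$.

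Fix a small $\eta\in(0,1)$. Let $k$ be a smooth even function with $k(s)=|s|/2$ for $|s|\ge\eta$, such that $k''$ is a unimodal probability density. Define

$$V=\tfrac12(V_\alpha+U)-k(V_\alpha-U)\ \text{ on }D_1,\qquad V=U\ \text{ on }D\setminus D_1.$$

This function is smooth and equals $V_\alpha$ near $K$. On $D_1\setminus K$, write $p=\frac12-k'(V_\alpha-U)\in[0,1]$ and $v=\nabla V_\alpha-\nabla U$. Then

$$\mathcal HV=p\,\mathcal HV_\alpha+(1-p)\mathcal HU+\tfrac14p(1-p)v^\top Gv-\tfrac12k''\,v^\top\Sigma v.$$

Unimodality gives $p(1-p)\le\eta k''$. For small $\eta$ the last two terms therefore have nonpositive sum, and $\mathcal HV\le\lambda_0$ throughout $D$. $\square$

Call a finite sequence $W_0,W_1,\ldots$ a *$B$-schedule* if

$$B^{0.9}\le W_t\le B^{1.05},\qquad |W_{t+1}-W_t|\le B^{-3/2},\qquad \sum_tW_t^{-2}\le B^{1.1}.$$

**Lemma 4.** *There are a function $\epsilon=\epsilon(B)\to0$ and a pricing procedure, depending only on $\phi$, $P$ and $B$, with the following property. The procedure uses $O(B^{2.4})$ preliminary trades, reports a number $\lambda$, and then accepts a $B$-schedule, which may depend on $\lambda$.*

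*For every regular population and all large $B$, the following hold with probability at least $1-1/B$. The report satisfies $(1+\epsilon)^{-2}\le\lambda/\Lambda\le1+\epsilon$. During the preliminary trades, $h(q)$ and $M$ are at most $B^{0.9}$. After $t$ further trades, for every $t$ in the schedule,*

$$h(q)\le(1+\epsilon)W_t+B^{0.9},\qquad M\le(1+\epsilon)\lambda\sum_{s<t}W_s^{-2}+B^{0.9}.\tag{5}$$

*Proof.* We first fix $\epsilon$. Whenever an instruction below is undefined or gives a price outside $P$, the procedure posts an arbitrary price.

*Estimation.* Run Lemma 2 with $N=\lceil B^{2.4}\rceil$, and let $\hat\pi$ be the average price. Its error is $O(B^{-1.2}\log B)$. Then post $\hat\pi$ and each of $\hat\pi+B^{-0.15}e_i$, where the $e_i$ are the coordinate vectors, for $\lceil B^{0.6}\rceil$ trades. By Hoeffding's inequality, difference quotients and sample second moments give estimates $\hat A,\hat\Sigma,\hat G$ with error $O(B^{-0.1})$. These stages contribute $O(B^{0.8}\log^2B)$ to $q$ and $M$.

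*Choice of certificate.* The set of parameters $(\pi^*,A,\Sigma)$ for which a given triple $(D,V,\lambda)$ is an $\epsilon$-certificate is open. This is because $\Lambda$ is lower semicontinuous, and $\mathcal HV\to-\infty$ at $\partial D$ locally uniformly in the parameters. By Lemma 3 these sets cover the parameter space.

Fix a countable, locally finite refinement, each member of which has compact closure inside one of these sets. Use the certificate of the first member containing the estimate. For large $B$, only finitely many certificates can be selected, and each is valid for the true parameters.

*Trading.* Let $x_t$ be the inventory acquired in the $t$ trades since estimation, divided by $W_t$. Post

$$\pi_{t+1}=\hat\pi+\frac{\hat A^{-1}\hat G\,\nabla V(x_t)}{2W_t}.\tag{6}$$

Stop the analysis if $V(x_t)$ exceeds $\log^2B$. Until then, $x_t$ is at distance at least $c/\log^2B$ from $\partial D$. Within one step of $x_t$, the first three derivatives of $V$ are thus bounded by powers of $\log B$. Moreover,

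$$\delta_{t+1}=\frac{A^{-1}G\nabla V+O(B^{-0.09})}{2W_t},\qquad x_{t+1}-x_t=\frac{r_{t+1}+O(B^{-3/2})}{W_t}.$$

Write $J=\frac14\nabla V^\top G\nabla V$, evaluated at $x_t$, and $\zeta=V(x_{t+1})-V(x_t)$. Taylor expansion gives

$$\delta_{t+1}^\top A\delta_{t+1}=\frac{J+o(1)}{W_t^2},\qquad \mathbb E_{t+1}\zeta=\frac{\mathcal HV-J+o(1)}{W_t^2},\qquad \mathbb E_{t+1}\zeta^2\le\frac{CJ+o(1)}{W_t^2},\tag{7}$$

where each $o(1)$ is $O(B^{-0.05})$. For a small fixed $\theta>0$ it follows that

$$\mathbb E_{t+1}e^{\theta\zeta}\le1+\theta(\mathcal HV+o(1))/W_t^2.$$

Outside a compact subset of $D$ we have $\mathcal HV\le-1$. So $e^{\theta V(x_t)}$ has drift at most $C/W_t^2$, and the probability of ever stopping is at most $CB^{1.1}e^{-\theta\log^2B}$. This proves the first bound in (5).

Next add the first two identities in (7) and sum over time. The function $V$ is bounded below, and the martingale part of $V(x_t)$ is $O(B^{0.6})$ by Azuma's inequality. Hence

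$$\sum_{s<t}\delta_{s+1}^\top A\delta_{s+1}\le(\lambda+o(1))\sum_{s<t}W_s^{-2}+O(B^{0.6}).\tag{8}$$

We have $\mu_s=(1+o(1))\delta_s^\top A\delta_s$, and the martingale part of $M$ is also $O(B^{0.6})$. This proves the second bound. All exceptional probabilities are smaller than any power of $1/B$.

*Letting $\epsilon$ vanish.* Consider populations for which the demand bound, $1/c_0$, $\|Z\|_{C^2}$, the Lipschitz constant of $\Sigma(\cdot)$, $\|\Sigma^{-1}\|$ and $1/\operatorname{dist}(\pi^*,\partial P)$ are all at most $1/\epsilon$. Their parameters lie in a compact set, so the estimates above hold beyond a common threshold $B_0(\epsilon)$. Choose $\epsilon(B)\to0$ slowly enough that eventually $B\ge B_0(\epsilon(B))$. $\square$

When $\hat A$ is symmetric, (6) is the gradient of $\hat\pi\cdot q+\frac12V(q/W)$. Its price impact scales as $W^{-2}$, while its inventory risk is about $W$. For the usual scaling $bC(q/b)$ of a cost function, price impact scales as $b^{-1}$ and worst-case loss as $b$.

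## 4 Capital and liquidity

**Theorem 1.** *Let the population be regular. For any family of market makers, which may depend on $B$ and on the population, and any $\epsilon>0$,*

$$\Pr\Big[\tau_B>(1+\epsilon)\frac{B^3}{3\Lambda}\Big]\to0\qquad\text{as }B\to\infty.$$

*There is a family depending only on $\phi$, $P$ and $B$ for which $\tau_B/B^3\to1/(3\Lambda)$ in probability, for every regular population.*

*Proof.* Let $T=\lfloor(1+\epsilon)B^3/(3\Lambda)\rfloor$. Fix $\lambda<\Lambda$ and an integer $N$. Work on the event that Lemma 1 holds for each of the values

$$W^{(k)}=\lceil(N-k+1)B/N\rceil,\qquad 0\le k\le N.$$

Suppose $\tau_B>T$. Let $t_k$ be the first time that $M\ge kB/N$, or $T$ if that is earlier. Then $t_0=0$. Also $t_{N+1}=T$, since $M_t\le L_t\le B$ up to time $T$.

If $t_k<T$, then (1) and Lemma 1(a) give $h(q)\le W^{(k)}$ on $[t_k,t_{k+1}]$. Over this interval $M$ grows by at most $B/N+O(1)$. By Lemma 1(b),

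$$T=\sum_{k=0}^N(t_{k+1}-t_k)\le(1+o(1))\frac{B^3}{\lambda N^3}\sum_{j=1}^{N+1}j^2.$$

This is a contradiction when $N$ is large and $\lambda$ is close to $\Lambda$.

For the second claim, apply Lemma 4 with

$$W_0=\frac{B-2B^{0.9}}{1+\epsilon(B)},\qquad W_t=(W_0^3-3\lambda t)^{1/3},$$

continuing while $W_t\ge B^{0.9}$. Comparison with an integral gives $\lambda\sum_{s<t}W_s^{-2}\le W_0-W_t$, and the increments of $W_t$ are $O(B^{-1.8})$. So this is a $B$-schedule, and (5) gives $L\le B$ throughout it. Its length is $(1+o(1))B^3/(3\Lambda)$. $\square$

One trade changes $L_t$ by a bounded amount. A market maker who knows this bound can close just before reaching $B$, so that its loss never exceeds $B$ whatever the traders do.

We now turn to a market with no closing date. Put

$$w=(6\Lambda)^{1/3},\qquad c_*=\tfrac32w=(81\Lambda/4)^{1/3}.$$

**Theorem 2.** *For every regular population and every market maker, $\limsup_tL_t/t^{1/3}\ge c_*$ almost surely. A single market maker, depending only on $\phi$ and $P$, attains equality almost surely for every regular population.*

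*Proof.* By the Borel–Cantelli lemma we may assume that, for each rational $\lambda<\Lambda$, Lemma 1 holds for all large integers $W$. Suppose $\limsup L_t/t^{1/3}\le b$ with $b>0$. Put $y(s)=M_{\lfloor s\rfloor}/s^{1/3}$. By Lemma 1(a) and (1), $-o(1)\le y(s)\le b+o(1)$.

Fix $\gamma>0$. For large $s$, the same two facts give $h(q)\le(b+b\gamma-y(s))s^{1/3}$ on $[s,(1+\gamma)s]$. Applying Lemma 1(b) and using $(1+\gamma)^{1/3}\le1+\gamma/3$, we obtain

$$y((1+\gamma)s)-y(s)\ge\frac{\gamma}{(1+\gamma)^{1/3}}\left[\frac{\Lambda}{(b+b\gamma-y(s))^2}-\frac{y(s)}3\right]-o(1).\tag{9}$$

The maximum of $y(b-y)^2$ on $[0,b]$ is $4b^3/27$, attained only at $y=b/3$. It equals $3\Lambda$ when $b=c_*$. If $b<c_*$ and $\gamma$ is small, the bracket in (9) is therefore bounded below by a positive constant. Then $y$ is unbounded, a contradiction.

To attain $c_*$, restart Lemma 4 on each epoch $2^k\le t<2^{k+1}$, with $B=2^{k/3}$ and

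$$W_t=\min\big\{(6\lambda t)^{1/3},\ B^{0.9}+B^{-3/2}(2^{k+1}-t)\big\}.$$

Here $t$ is the overall time. Almost surely only finitely many epochs fail. The second term in the minimum reduces the epoch's inventory to $O(B^{0.9})$ by its end, and adds only $O(B^{0.6})$ to $\sum W_t^{-2}$. Summing (5) over epochs gives

$$h(q_t)\le(w+o(1))t^{1/3},\qquad M_t\le(3\Lambda/w^2+o(1))t^{1/3}.$$

Finally, $w+3\Lambda/w^2=c_*$. $\square$

In particular, the mirror descent of Lemma 2, with liquidity $t^{2/3}$, uses optimal capital up to logarithmic factors.

### 4.1 Fees and general mechanisms

An operator can lower its liability by charging a spread or by moving the price during a trade. To compare such mechanisms, we also count what they cost the traders.

Suppose traders have no wealth effects, so that buying $r$ for a payment $y$ gives surplus $v(r)-y$. Trades lie in a fixed ball. We assume that the i.i.d. valuations $v_t$ are uniformly strongly concave and uniformly bounded in $C^3$ on this ball. We also assume that their demands at prices in $P$ are interior and form a regular population. The standard example of such a valuation is the certainty equivalent of a trader with exponential utility.

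A *mechanism* chooses $(r_t,y_t)$ using the past and even the current valuation $v_t$. Let $r_t^*=d_t(\pi^*)$. The *total cost* is the operator's liability plus the traders' shortfall from their Walrasian surplus:

$$L_t':=\max_\omega\sum_{s\le t}\big(r_s\cdot\phi(\omega)-y_s\big)+\sum_{s\le t}\Big(\big[v_s(r_s^*)-\pi^*\cdot r_s^*\big]-\big[v_s(r_s)-y_s\big]\Big).$$

**Theorem 3.** *For these populations, Theorems 1 and 2 hold with $L'$ in place of $L$ and $\Lambda/2$ in place of $\Lambda$. The impossibility statements apply to all mechanisms, and the constants are attained by posted prices.*

*Proof.* Payments cancel, so $L_t'=h(q_t)+\sum_{s\le t}m_s'$, where

$$m'=[v(r^*)-\pi^*\cdot r^*]-[v(r)-\pi^*\cdot r].$$

Let $e=r-r^*$ and $S=(-\nabla^2v(r^*))^{-1}$. Then $A=G=\mathbb ES$, and

$$m'\ge c|e|^2,\qquad m'=\tfrac12e^\top S^{-1}e+O(|e|^3).$$

We verify (4) for $m'$, with $2A$ in place of $G$. Put $\mu=\mathbb E_tm'$. The first and third inequalities hold because $m'$ is bounded and nonnegative and $\mathbb E_t|e|^2\le C\mu$.

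For the second, split $e=e_1+e_2$, where $e_1=e\,\mathbf 1\{|e|\le\mu^{1/4}\}$. Then $|\mathbb E_te_2|\le C\mu^{3/4}$. By the Cauchy–Schwarz inequality,

$$(\mathbb E_te_1)^\top(2A)^{-1}(\mathbb E_te_1)\le\tfrac12\mathbb E_t[e_1^\top S^{-1}e_1]\le\mu+C\mu^{5/4}.$$

Since $\mathbb Er^*=0$, we have $\mathbb E_tr=\mathbb E_te_1+\mathbb E_te_2$, and (4) follows.

Replacing $G$ by $2G$ in (2) halves $\Lambda$, as the substitution $V\mapsto V/2$ shows. The impossibility proofs above used only (1), bounded increments and Lemma 1, so they apply.

Under posted prices, $m'=\frac12\delta^\top S\delta+O(|\delta|^3)$. By Lemma 2, (8) and Azuma's inequality, Lemma 4 then holds for $\sum m'$ with $\lambda/2$ in (5). Using $\lambda/2$ in the two schedules completes the proof. $\square$

So if the operator's loss is bounded, the traders' cumulative shortfall divided by $t^{1/3}$ has upper limit at least $(81\Lambda/8)^{1/3}$.

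## 5 The distribution of optimal prices

We return to posted prices and the liability $L$. In a binary market, optimal use of capital determines the long-run distribution of the price.

**Theorem 4.** *Consider a regular binary population and any market maker. Almost surely on the event $\limsup_tL_t/t^{1/3}=c_*$, the empirical distribution of*

$$w\sqrt{a/\Lambda}\;t^{1/3}(\pi_t-\pi^*),\qquad 1\le t\le T,$$

*converges weakly as $T\to\infty$ to the law with density*

$$\frac{2}{\varpi(1+z^2)^2}.$$

*This is Student's $t$ distribution with three degrees of freedom, scaled by $1/\sqrt3$.*

*Proof.* We first show that $y(s)\to w/2$. Take $b=c_*$ in (9) and fix $\eta>0$. For small $\gamma$ and large $s$, the step from $s$ to $(1+\gamma)s$ raises $y$ by a fixed amount whenever $|y-w/2|\ge\eta$, and never lowers it by more than $\eta$. A value above $w/2+\eta$ is then impossible, since $y$ is bounded. Values below $w/2-\eta$ are left within boundedly many steps, after which $y\ge w/2-2\eta$. This proves the claim.

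Now fix $\gamma>0$ and consider the window $s<t\le(1+\gamma)s$, with $W=\lceil(1+\gamma)ws^{1/3}\rceil$. For large $s$ the inventory lies in $WK$ throughout the window, and $M$ grows by at most $(w\gamma/6+o(1))s^{1/3}$. By Lemma 1(a), the window average of $W^2\mu_t$ is at most $(1+\gamma)^2\Lambda+o(1)$. In particular, over the window, $\sum\delta_t^2=O(W)$ and $\sum|\delta_t|=O(W^2)$.

Let $\nu_s$ be the empirical law of $(x,z)=(q_{t-1}/W,\,W\delta_t)$ over the window. These laws have bounded second moments. For bounded $z$ we have $W^2\mu_t=az^2+o(1)$. So every limit point $\nu$ is supported on $K\times\mathbb R$ and satisfies

$$a\int z^2\,d\nu\le(1+\gamma)^2\Lambda.\tag{10}$$

For a monomial $f$, the drift of $f(q_t/W)$ is

$$\frac{\frac12\sigma^2f''(x)-azf'(x)}{W^2}+O\Big(\frac{\delta_t^2}W+\frac{|\delta_t|}{W^2}+\frac1{W^3}\Big).$$

The errors sum to $O(1)$ over the window. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $W$ the martingale part is at most $W^{3/4}$ on every stretch spent in $WK$ before time $W^{3.1}$. The window has length of order $W^3$, and $f$ is bounded on $K$. Summing and passing to the limit therefore gives

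$$\int\big(\tfrac12\sigma^2f''(x)-azf'(x)\big)\,d\nu=0.\tag{11}$$

By approximation, (11) holds for all smooth $f$.

Any limit of such measures as $\gamma\to0$ satisfies (11), and (10) with $\gamma=0$. We show that these conditions determine $\nu$. Let $\rho$ be its $x$-marginal and let $\bar z(x)=\mathbb E_\nu[z\mid x]$. Equation (11) says that $\frac12\sigma^2\rho'=-a\bar z\rho$ as distributions on $\mathbb R$. Thus $\rho$ has an absolutely continuous density vanishing outside $K$, and $\sqrt\rho\in H_0^1(K)$. Jensen's and Wirtinger's inequalities give

$$\Lambda\ge a\int z^2\,d\nu\ge a\int\bar z^2\rho=\frac{\sigma^4}a\int\big((\sqrt\rho)'\big)^2\ge\frac{\sigma^4\varpi^2}{a|K|^2}=\Lambda.$$

Equality holds throughout. Let $\theta\in(-\varpi/2,\varpi/2)$ be the increasing affine coordinate on $K$. Then $\rho\propto\cos^2\theta$ and

$$z=\bar z(x)=\sqrt{\Lambda/a}\,\tan\theta.$$

The variable $\tan\theta$ has the stated density.

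By compactness, when $\gamma$ is small all late windows have $\nu_s$ close to this measure. Within a window, $W=(1+O(\gamma))wt^{1/3}$. Partition $[1,T]$ into geometric windows, let $T\to\infty$, and then let $\gamma\to0$. $\square$

**Example: Kelly bettors.** Suppose traders have unit wealth and beliefs $p$ with mean $\bar p$ and variance $v>0$. Their demand is $(p-\pi)/(\pi(1-\pi))$, so $\pi^*=\bar p$, and (3) becomes

$$\Lambda=\frac{\varpi^2v^2}{\bar p(1-\bar p)}.$$

One of the election surveys used in [8] has $\bar p=0.26$ and $v=0.04$, giving $\Lambda\approx0.082$. The leading term of Theorem 1 then puts the capital for a million traders at about $63$ times the wealth of one trader.

## 6 Conclusion and future work

For regular i.i.d. populations, the capital needed by a posted-price market grows as the cube root of the number of traders. Not knowing the population costs nothing to leading order. In binary markets, the optimal growth constant also fixes the distribution of pricing errors.

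Our results are asymptotic, and they require the liability to be covered at every time. We have not bounded the cost of computing certificates when there are many contracts. Traders here arrive once and do not act strategically, and it is open how much more capital is needed if they can time their trades. We also leave open the analogue of Theorem 4 for more than two outcomes.
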